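# Polynomial Lower Bounds for Online Virtual Cluster Embedding with Valid Embeddings and Constant Capacity Violation

Claude

*Autonomous unpublished manuscript*

## Abstract

In online virtual cluster embedding, a provider decides which star-shaped requests to accept and where to place them. We study the model in which each embedding must be *valid*, meaning that it fits the empty substrate, while all accepted embeddings together may exceed the capacities by a factor $c$. A logarithmic competitive ratio has been claimed for $c=2$.

We prove that in this model every constant $c$ forces a polynomial ratio. On suitable undirected substrates of size $n$, every randomized online algorithm has ratio $\Omega(n^{\varepsilon/c^2}/c)$ for an absolute constant $\varepsilon>0$. This holds even if all clusters have two virtual machines and unit benefit, all requests can be served offline without violation, and only the embeddings are chosen online, with admission decided in hindsight. The same bound holds for single-sink routing with priorities in undirected graphs.

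For clusters of arbitrary size, irrevocable admission, and polynomially bounded capacities and benefits, the optimal randomized ratio is $n^{\Theta(1/c)}$ for constant $c\ge2$. In that setting, the smallest violation that permits a polylogarithmic ratio is $\Theta(\log n/\log\log n)$.

## 1 Introduction

Cloud tenants whose virtual machines (VMs) communicate need reserved bandwidth as well as compute units. The *virtual cluster* [6] expresses both needs: a number of equal VMs are joined to a logical switch by links of equal bandwidth. Requests arrive over time, and each accepted request may block later ones. An online algorithm is therefore judged by its competitive ratio on the profit and by the factor by which it violates the capacities.

The GVOP algorithm of Even, Medina, Schaffrath and Schmid [11] has ratio 2 and logarithmic violation. Fattohi [12] sought the opposite guarantee, without assuming that requests are small. His thesis states that the COVCE algorithm has a logarithmic ratio with violation 2, and asks whether the factor 2 can be lowered.

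That statement fails on a small example. Take one node of capacity $U$. A single VM of size $U$ arrives, followed by $U$ single VMs of size 1, all with benefit 1. COVCE accepts the first request, raises the unit cost of the node to 1, and rejects the rest. Its ratio is $U$, whereas the stated bound is $4\ln(1+U)+1$. The proof in [12] estimates the increase of a convex cost function by its derivative at the old load, which is too small for large requests.

The example only defeats one deterministic algorithm, and the goal itself looks plausible. A cluster with two VMs is just a path, and in undirected graphs congestion 2 suffices to approximate edge-disjoint paths within a polylogarithmic factor [10]. This leaves three questions:

1. Does some constant violation permit a polylogarithmic ratio, at least with randomization and for clusters with two VMs?
2. Does it help if the provider may evict accepted clusters?
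3. How much violation does a polylogarithmic ratio require in general?

Our main result, Theorem 1, answers the first two questions negatively. For every constant violation the ratio is polynomial, even if the provider selects the accepted requests after seeing the whole sequence. To our knowledge, this is the first superpolylogarithmic lower bound for randomized online routing in undirected graphs with congestion at least 2 and an integral offline optimum. It concerns routing along valid paths. Theorems 2 and 3 answer the third question up to a constant factor, for polynomially bounded capacities and benefits. The violation of GVOP turns out to be within a factor $O(\log\log n)$ of what any polylogarithmic ratio needs.

The lower bounds concern worst-case substrates. They use the requirement of [11, 12] that each embedding is valid on its own.

Section 2 defines the model, Section 3 gives the background, and Section 4 discusses related work. Section 5 contains the constructions and proofs. Sections 6 and 7 list open problems and conclude.

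## 2 Model

### 2.1 Virtual Cluster

A request $(\mathcal N,\mathcal B,\mathcal C,b)$ asks for $\mathcal N$ VMs with $\mathcal C$ compute units each. Every VM is joined to a logical switch by a virtual link of bandwidth $\mathcal B$. These three numbers are positive integers, and the benefit is $b\ge1$. Requests prescribe no locations and never depart.

### 2.2 Substrate Network

The substrate is an undirected graph $(V_S,E_S)$ with positive integer capacities $\mathtt{cap}$ on its nodes and edges, which we call *resources*. Its size is $n=|V_S|+|E_S|$. The algorithm knows the substrate in advance.

### 2.3 Virtual Cluster Embedding

An embedding maps the VMs and the switch to nodes, and each virtual link to a path between the corresponding nodes. Each VM puts load $\mathcal C$ on its node. Each virtual link puts load $\mathcal B$ on every edge of its path.

The embedding is *valid* if its own load on every resource is at most the capacity. Only valid embeddings may be used. A set of embeddings has *violation at most $c$* if its total load on every resource is at most $c$ times the capacity. Throughout, $c$ is a positive integer.

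## 3 Background

### 3.1 Competitive Online Algorithms

A randomized online algorithm is *$(\rho,c)$-competitive* if its violation is always at most $c$ and, on every fixed sequence, its expected profit is at least $\mathrm{OPT}/\rho$. Here $\mathrm{OPT}$ is the largest total benefit of requests that can be embedded together within the capacities.

Normally each request is embedded or rejected irrevocably on arrival. With *deferred admission*, the algorithm only names a valid embedding for each request on arrival. After the last request, it accepts any subset whose named embeddings have violation at most $c$. This includes ordinary algorithms, and also algorithms that may evict a request and lose its benefit.

To prove a lower bound, it suffices to give a random sequence on which every deterministic algorithm does badly in expectation (Yao's principle). For the upper bound we use the following result.

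**GVOP theorem** [11, Theorem 2]. *Suppose that every embedding is valid, has total load in $(0,w]$, and has load $0$ or at least $1$ on each resource. Suppose that all benefits lie in $[1,\alpha]$. Then the deterministic GVOP algorithm is $(2,\log_2(1+3w\alpha))$-competitive.*

### 3.2 The Online Routing Problem with Priorities

An instance consists of an undirected graph $H$ with edge priorities $p(e)$, and $q$ request types. Type $x$ has a priority $p(x)$ and a list of $\mathcal N_x\ge2$ terminals, possibly with repetitions. An edge $e$ is *permitted* for $x$ if $p(e)\ge p(x)$.

Each type arrives at most once and has benefit 1. It is served by a connected subgraph of permitted edges that contains its terminals. The *congestion* is the largest number of accepted requests that use one edge.

A set of requests is *routable* if each request can join its terminals to a common vertex by permitted paths, with all paths of all requests pairwise edge-disjoint. For two terminals, this is the edge-disjoint paths problem with priorities.

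## 4 Related Work

Ballani et al. [6] introduced virtual clusters. Rost, Fuerst and Schmid [14] compute a minimum-cost embedding of one cluster in polynomial time.

Awerbuch, Azar and Plotkin [4] obtain a logarithmic ratio for online routing when demands are at most a logarithmic fraction of the capacities. Their lower bound for larger demands concerns deterministic algorithms. On trees, randomization overcomes it [5].

The closest randomized lower bound is due to Bartal, Fiat and Leonardi [7]. They prove a polynomial bound for online edge-disjoint paths in a known undirected graph. It rests on crossings in a planar wall, which congestion 2 resolves. Our Theorem 2 uses their recursive graph construction, while Theorem 1 needs a different mechanism.

Offline, routing with congestion $c$ is hard to approximate within $n^{\Omega(1/c)}$ in directed graphs, under a standard complexity assumption [9]. In undirected graphs with unit demands and constant $c\ge2$, the approximability is polylogarithmic [3, 10].

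Shepherd and Vetta [15] introduced maximum priority flow and proved polynomial offline hardness at congestion 1. We take from them the encoding of priorities by nearly equal bandwidths. Validity corresponds to what they call strong congestion for confluent flows. Recursive constructions that force congestion in undirected graphs also occur in work on integral concurrent flow [8].

Our analysis uses random Cayley graphs [2] and the trace method of Ahlswede and Winter [1]. Theorem 3 applies the known idea of sampling an overloaded online solution [13]. We include it to show that Theorem 2 has the right exponent up to a constant factor.

## 5 Theory

We first translate priorities into virtual clusters. We then treat clusters with two VMs, and finally clusters of arbitrary size.

### 5.1 From Priorities to Virtual Clusters

Although a request prescribes no locations, its two demands together can determine them.

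**Lemma 1.** *For every instance of Section 3.2 and every $c$, there are a substrate and unit-benefit requests $r_x$ with $\mathcal N_x$ VMs such that:*

*(a) The substrate is $H$ with $\sum_x\mathcal N_x$ leaves attached. All capacities are at most $(c+1)q$.*

*(b) Every routable set of requests can be embedded within the capacities.*

*(c) Every valid embedding of $r_x$ serves type $x$ in $H$, and violation at most $c$ implies congestion at most $c$.*

**Proof.** Number the types $1,\dots,q$ by nondecreasing priority, and set
$$\mathcal B_x=cq+x,\qquad \mathcal C_x=2q+1-x.$$
For each entry in the terminal list of $x$, attach a new *host* of capacity $\mathcal C_x$ to that terminal by an edge of capacity $\mathcal B_x$. Give the vertices of $H$ capacity 1. Give each edge $e$ of $H$ capacity $cq+|\{x:p(x)\le p(e)\}|$. Then $\mathcal B_y\le\mathtt{cap}(e)$ exactly when $e$ is permitted for $y$. This gives (a), and placing each request on its own hosts gives (b).

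Consider a valid embedding of $r_y$. No VM fits on a vertex of $H$, and no two fit on one host. Since $\mathcal N_y\ge2$, the edge of every used host carries a virtual link. Using a host of type $x$ therefore requires $\mathcal C_y\le\mathcal C_x$ and $\mathcal B_y\le\mathcal B_x$, so $x=y$. The embedding thus uses all hosts of $y$ and connects its terminals by permitted edges.

Finally, $c+1$ requests on one edge cause a load of at least $(c+1)(cq+1)>c\cdot(c+1)q$. ∎

### 5.2 Clusters with Two VMs

The construction uses *zigzags*. For a request of high priority, a zigzag is a bare path that must be traversed completely. Requests of lower priority can cross it sideways, using one of its edges. One such crossing loads an edge that the high-priority request cannot avoid.

We nest zigzags $c$ times. Every request starts at the innermost level and moves to wider levels on its way to the sink. Offline, it can avoid all zigzags that later requests will need. Online, it does not know which ones these are.

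#### Parameters

Fix positive integers $c$ and $\rho$, and put
$$\gamma=\frac1{10c^2\rho},\quad M=\gamma^{-(c+2)},\quad D=M^3,\quad P=2D,\quad K=M^4+1,\quad L=PK.$$
Then $K$ is odd, $K\ge4D/\gamma$, $L\le M^8$ and $M\ge10^{c+2}$.

For each level $\ell\in\{1,\dots,c\}$, let $A=2PL^{\ell-1}$, so that $AK=2L^\ell$. We suppress the dependence on $\ell$. For shifts $s_1,\dots,s_D\in\mathbb Z_A$, define operators on $\mathbb R^{\mathbb Z_A}$ by
$$(Wz)(i)=\frac1D\sum_{j=1}^D z(i+s_j),\qquad (Jz)(i)=\frac1A\sum_{b\in\mathbb Z_A}z(b).$$
We fix shifts for which the operator norm satisfies
$$\|W-J\|\le1/M.\tag{1}$$

Such shifts exist. The norm is the maximum of $|D^{-1}\sum_j\chi(s_j)|$ over the nontrivial characters $\chi$ of $\mathbb Z_A$. Choose the shifts independently and uniformly, and apply Hoeffding's inequality to the real and imaginary parts. Then (1) fails with probability at most $4Ae^{-M/8}\le4M^{8c}e^{-M/8}<1$.

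#### Zigzags

Certain edges will be called *gates*. Each gate has a tail and a head, but this is only bookkeeping and all graphs are undirected.

To turn an edge from $u$ to $v$ into a *zigzag*, replace it by a path
$$u,\ u_1,v_1,\ u_2,v_2,\ \dots,\ u_K,v_K,\ v.$$
Its gates are the $K$ edges $u_av_a$. The tail of gate $a$ is $u_a$ for odd $a$ and $v_a$ for even $a$. The edges $uu_1$ and $v_Kv$ are its *end edges*. The first joins $u$ to a tail, and the second joins a head to $v$. Each remaining edge joins two tails or two heads.

#### Trunks

An *$\ell$-trunk* is a graph with a target vertex, some source vertices, and distinguished edges called *$\ell$-gates*. These gates form $m_\ell=(LD)^\ell$ ordered *sections* of $2L^\ell$ gates each.

A 0-trunk consists of two internally disjoint paths of three edges from a source to the target. The two middle edges, directed toward the target, form its only section.

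For $\ell\ge1$, first build a *stretch* as follows.

1. Take $P$ copies of the $(\ell-1)$-trunk. Identify their targets to form the *exit*, and add a new vertex, the *entry*.
2. The $k$-th sections of the copies contain $A$ gates in total. Name them $g_{k,i}$ with $i\in\mathbb Z_A$, such that each copy has the same set of indices $i$ for every $k$.
3. Subdivide each $g_{k,i}$ into $D$ edges, numbered $j=1,\dots,D$ from tail to head. Turn each of them into a zigzag. Assign the $j$-th zigzag to *bundle* $i+s_j$, and label it $(k,j)$.
4. Each bundle $b\in\mathbb Z_A$ now has exactly one zigzag with each label. Order these zigzags lexicographically. For each $a\le K$, link their $a$-th gates into a path from the entry to the exit, called a *lane* of $b$. To do so, add *lane edges* from the entry to the first tail, from each head to the next tail, and from the last head to the exit.

The gates of the new zigzags are the $\ell$-gates. The $AK=2L^\ell$ gates with the same label form a section.

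An $\ell$-trunk consists of $L$ stretches in series, each exit being the next entry. Its target is the last exit, and its sources are those of all its 0-trunks.

**Depth property.** *The vertices of an $\ell$-trunk have depths in $\{0,\dots,m_\ell\}$, with the target at depth $m_\ell$. Gates of section $k$ lead from depth $k-1$ to depth $k$. All other edges join vertices of equal depth.*

This is clear for $\ell=0$. In a stretch, multiply the depths of the copies by $D$ and give the subdivision vertices the intermediate values. In a zigzag from $u$ to $v$, give tails the depth of $u$ and heads the depth of $v$. Give the entry depth 0. Finally, add offsets along the series.

Let $H$ be the $c$-trunk, and call its target the *sink*. A gate of any level is a path in $H$. Each $(\ell-1)$-gate contains exactly $DK$ of the $\ell$-gates, and each $\ell$-gate lies in exactly one $(\ell-1)$-gate.

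#### Requests

Give $H$ the interval of *positions* $1,\dots,L^c$. Split the interval of each $\ell$-trunk into $L$ equal consecutive intervals, one for each stretch in order. All $P$ copies in a stretch inherit its interval. Each 0-trunk thus has a single position.

Each source defines a request type. Its terminals are that source and the sink, and its priority is its position. The lane edges of a stretch with first position $x$ have priority $x-1$. All other edges of $H$ have priority $L^c$.

Every stretch independently *picks* one of its $P$ copies uniformly at random. The trunk $H$ is *selected*, and so are the copies picked by the stretches of a selected trunk. There is exactly one selected 0-trunk for each position. The requests of these 0-trunks arrive in order of position, and we identify requests with positions.

A gate is *relevant* if it lies in a gate of a selected 0-trunk, whose position it then inherits. A selected $\ell$-trunk has exactly $2L^\ell(DK)^\ell$ relevant $\ell$-gates.

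**Confinement property.** *Let a request start in a trunk $\tau$. Every permitted simple path for it stays in $\tau$ until it reaches the target of $\tau$. If the path uses part of an original edge of $\tau$, it uses all of that edge.*

Indeed, later construction steps only attach $\tau$ at its target, subdivide its edges, and add lane edges of stretches that contain $\tau$. Those lane edges are not permitted for the request. We may therefore view this part of the path in $\tau$ as originally constructed.

#### Theorems and Proofs

**Theorem 1.** *For all positive integers $c$ and $\rho$, the graph $H$ has size $(2c\rho)^{O(c^2)}$, and every request sequence defined above is routable in full. Every online algorithm with congestion at most $c$ accepts less than a $1/\rho$ fraction of the requests in expectation, even with randomization and deferred admission.*

*Consequently, there is an absolute constant $\varepsilon>0$ such that online virtual cluster embedding with valid embeddings and violation $c$ has worst-case ratio $\Omega(n^{\varepsilon/c^2}/c)$. This holds with deferred admission, two VMs per cluster and unit benefits.*

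The second paragraph follows from the first by Lemma 1. For a given $n$, take the largest $\rho$ whose size bound is at most $n$ and pad with isolated nodes. If there is no such $\rho$, the bound is trivial. We now prove the first paragraph.

**Proof of the size bound.** An $\ell$-trunk has $G_\ell=2(L^2D)^\ell$ gates. Steps 3 and 4 add at most five edges per new gate. The number of edges therefore satisfies $E_\ell\le LPE_{\ell-1}+5G_\ell$. Since $LPG_{\ell-1}=G_\ell/(DK)$, induction gives $E_\ell\le6G_\ell$. Thus the connected graph $H$ has at most $12M^{19c}=(2c\rho)^{O(c^2)}$ edges. ∎

**Proof that all requests are routable.** We show by induction that the $L^\ell$ requests of a selected $\ell$-trunk have edge-disjoint permitted paths to its target. This is clear for $\ell=0$.

In each stretch, route the requests of the picked copy inside that copy to the exit. The copy has $2L^{\ell-1}$ indices $i$, so at most $2DL^{\ell-1}=A/2$ bundles have a zigzag in it. The other bundles provide at least $AK/2=L^\ell$ lanes that share no edge with the copy or with each other. These lanes are permitted for all requests from earlier stretches. Give each such request its own lane. ∎

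For the online bound, we must control all subsets that the algorithm might accept in hindsight. The next lemma shows that the relevant gates are a good sample for all of them at once. We write $\preceq$ for the positive semidefinite order.

**Lemma 2.** *Let $\tau$ be an $\ell$-trunk, and fix all picks outside $\tau$ so that $\tau$ is selected. Let each $\ell$-gate $g$ of $\tau$ carry a positive semidefinite $d\times d$ matrix $X_g$. Assume that:*

- *the matrices of each section have a sum $\preceq I$;*
- *the matrices of each stretch of $\tau$ are determined by the picks inside earlier stretches of $\tau$, including nested picks.*

*Then*
$$T(\tau)=\frac{P^\ell}{m_\ell}\sum_{g\text{ relevant}}X_g$$
*has norm at most $3$, except with probability at most $\epsilon_\ell=d\,e^{-K/3}\sum_{t=0}^{\ell-1}L^t$.*

**Proof.** For $\ell=0$ we have $T(\tau)\preceq I$. For $\ell\ge1$, write $T(\tau)=L^{-1}\sum_{r=1}^L T_r$, where
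$$T_r=\frac{P^\ell}{Dm_{\ell-1}}\sum_{g\text{ relevant in stretch }r}X_g.$$
Condition on the picks inside the first $r-1$ stretches. The matrices of stretch $r$ are now fixed. The stretch has $Dm_{\ell-1}$ sections, and each of its $\ell$-gates is relevant with probability $P^{-\ell}$. Hence the conditional expectation of $T_r$ is $\preceq I$.

Condition also on the copy $\tau'$ picked by stretch $r$. Give each $(\ell-1)$-gate $g'$ of $\tau'$ the matrix $D^{-1}\sum_{g\subseteq g'}X_g$. The $\ell$-gates inside one section of $\tau'$ belong to $D$ sections of $\tau$. So the new matrices satisfy the hypotheses, and $T_r=P\,T(\tau')$. By induction, $\|T_r\|\le3P$ except with probability $\epsilon_{\ell-1}$.

Set $Y_r=T_r/(3P)$ if $\|T_r\|\le3P$, and $Y_r=0$ otherwise. Then $0\preceq Y_r\preceq I$, so $e^{Y_r}\preceq I+2Y_r$. Given the earlier stretches, the expectation of $e^{Y_r}$ is therefore $\preceq e^{2/(3P)}I$. Applying the Golden–Thompson inequality $\operatorname{tr}e^{X+Y}\le\operatorname{tr}(e^Xe^Y)$ for $r=L,\dots,1$ gives
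$$\mathbb E\operatorname{tr}\exp\Big(\sum_rY_r\Big)\le d\,e^{2L/(3P)}=d\,e^{2K/3}.$$
By Markov's inequality, $\|\sum_rY_r\|>K$ has probability at most $de^{-K/3}$. If this event does not occur and no $T_r$ was truncated, then $\|T(\tau)\|\le3PK/L=3$. The failure probability is at most $L\epsilon_{\ell-1}+de^{-K/3}=\epsilon_\ell$. ∎

**Proof of the bound on the online profit.** Fix a deterministic algorithm with deferred admission. We may assume that it names a permitted simple path for each request.

*Step 1: assigning paths to bundles.* Consider a selected $\ell$-trunk $\tau$ with $\ell\ge1$, one of its stretches, and an index $k\le m_{\ell-1}$. By confinement, every path that starts in an earlier stretch of $\tau$ passes through this stretch from entry to exit. Say that such a path *follows* bundle $b$ at $k$ if it uses a gate in each of the $D$ zigzags of $b$ labelled $(k,1),\dots,(k,D)$.

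Among all bundles, the zigzags with these labels have $2DA$ end edges. A path that avoids all of these edges follows some bundle. To see this, measure depth from the entry. Take a subpath from depth $D(k-1)$ to depth $Dk$ whose inner vertices have depths strictly in between. Its first edge is a gate of some bundle $b$. Between these depths, only end edges lead out of the zigzags and lanes of $b$. The subpath therefore crosses all $D$ sections through gates of $b$.

Assign each path that follows a bundle to the first such bundle. Call a bundle *crowded* if more than $K/\gamma$ paths are assigned to it.

Let $F$ be the $A\times L^\ell$ zero-one matrix whose columns are indexed by the positions of $\tau$. Its entry $(b,x)$ is 1 exactly when $b$ is not crowded and the path of $x$ is assigned to $b$. Its column sums are at most 1 and its row sums are at most $K/\gamma$. Thus $\|F\|^2\le K/\gamma$, and (1) gives
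$$\|(W-J)F\|^2\le\frac K{\gamma M^2}.\tag{2}$$
Associate row $i$ of $(W-J)F$ with the gate $g'=g_{k,i}$, and denote this row by $v_{g'}$.

*Step 2: a bound for all subsets.* Give each $\ell$-gate $g\subseteq g'$ the matrix
$$X_g=\frac{\gamma M^2}{K^2}\,v_{g'}^{\top}v_{g'}.$$
Section $(k,j)$ has $K$ gates inside each $g_{k,i}$, so by (2) its matrices have a sum $\preceq I$. The matrices of a stretch depend only on paths named before its first request arrives. Hence Lemma 2 applies with $d=L^\ell$.

There are at most $L^c$ selected trunks of positive level. So $\|T(\tau)\|\le3$ holds for all of them, except with probability at most $L^{3c}e^{-K/3}\le\gamma$. Assume from now on that it holds.

Let $Z$ be *any* set of requests whose named paths have congestion at most $c$. For a selected $\ell$-trunk $\tau$, let $\mathbf 1_Z$ be the indicator vector of $Z$ on the positions of $\tau$. Put $\Delta(g')=v_{g'}\mathbf 1_Z$. With the average taken over the relevant $(\ell-1)$-gates in $\tau$,
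$$3L^\ell\ \ge\ \mathbf 1_Z^\top T(\tau)\mathbf 1_Z
=\frac{P^\ell\cdot 2L^\ell(DK)^\ell}{(LD)^\ell}\cdot\frac{\gamma M^2}{K^2}\operatorname{avg}\Delta^2
=2L^\ell\,\frac{\gamma M^2}{K^2}\operatorname{avg}\Delta^2.$$
Call $g'$ *exceptional* if $|\Delta(g')|>\gamma K$. By Markov's inequality, the fraction of relevant $(\ell-1)$-gates that are exceptional is at most
$$\frac{2}{\gamma^3M^2}=2\gamma^{2c+1}.\tag{3}$$

*Step 3: few accepted requests are early.* Call a stretch of a selected $\ell$-trunk *late* if the earlier stretches of that trunk contain at least $6c\gamma L^\ell$ requests of $Z$. Its positions are then *late at level $\ell$*.

The other stretches form an initial segment of the trunk. They contain at most $6c\gamma L^\ell+L^{\ell-1}\le7c\gamma L^\ell$ requests of $Z$. Summing over trunks and levels, all but at most $7c^2\gamma L^c$ requests of $Z$ are late at every level.

*Step 4: each level adds one unit of load.* Call an $\ell$-gate of a selected $\ell$-trunk $\tau$ *heavy* if one of its edges in $H$ is used by at least $c-\ell$ requests of $Z$ with positions before those of $\tau$. Otherwise call it *light*. We claim:

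> If a relevant $(\ell-1)$-gate $g'$ is light, is not exceptional, and has a position that is late at level $\ell$, then at least a $\gamma$ fraction of the $\ell$-gates inside $g'$ are light.

Write $g'=g_{k,i}$, and let $\tau$ be the $\ell$-trunk containing it. Let $F$ be the matrix for its stretch and for $k$, and put $z=F\mathbf 1_Z$. Let $Q$ be the set of paths of $Z$ that start in earlier stretches of $\tau$. Then $|Q|\ge6c\gamma L^\ell$. A path of $Q$ fails to be counted in $z$ for one of two reasons.

- It follows no bundle. It then uses one of $2DA$ end edges. There are at most $2cDA=4cDL^\ell/K\le c\gamma L^\ell$ such paths.
- It is assigned to a crowded bundle. There are at most $\gamma L^\ell/K$ crowded bundles, and each is followed by at most $cK$ paths of $Q$. This again gives at most $c\gamma L^\ell$ paths.

Hence $\sum_b z(b)\ge4c\gamma L^\ell=2c\gamma AK$, and
$$\frac1D\sum_{j=1}^Dz(i+s_j)=(Jz)(i)+\Delta(g')\ge2c\gamma K-\gamma K\ge c\gamma K.$$
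At least $z(i+s_j)$ paths of $Q$ use a gate in the $j$-th zigzag of $g'$, and each gate is used by at most $c$ of them. So $Q$ uses at least $\gamma DK$ of the $DK$ gates inside $g'$.

By confinement, each of these gates is traversed completely. If one of them were heavy, one of its edges would carry $c-\ell$ requests from before $\tau$ and a further request from $Q$. All these requests precede the $(\ell-1)$-trunk of $g'$, so $g'$ would be heavy. The used gates are therefore all light, which proves the claim.

*Step 5: counting.* Among all relevant $\ell$-gates of $H$, let $\lambda_\ell$ be the fraction that are light and whose position is late at all levels $\ell+1,\dots,c$. Every $c$-gate is heavy by definition, so $\lambda_c=0$.

Each relevant $(\ell-1)$-gate contains $DK$ relevant $\ell$-gates, all with its position. The claim and (3) therefore give
$$\lambda_{\ell-1}\le\frac{\lambda_\ell}{\gamma}+2\gamma^{2c+1}.$$
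It follows that $\lambda_0\le4\gamma^{c+2}\le\gamma/2$.

A request of $Z$ traverses one of its two 0-gates completely. That gate must be light, since otherwise some edge would carry $c+1$ requests. There are $2L^c$ relevant 0-gates, so at most $2L^c\lambda_0\le\gamma L^c$ requests of $Z$ are late at every level. With Step 3, this gives $|Z|\le8c^2\gamma L^c$.

Including the failure probability from Step 2, the expected profit is at most $9c^2\gamma L^c<L^c/\rho$. Averaging over the random choices of the algorithm completes the proof of Theorem 1. ∎

**Remark 1.** The theorem can also be read without any violation. Multiply all capacities by $c$, and require that no tenant takes more than a $1/c$ share of any resource. No constant share then permits a subpolynomial ratio.

**Remark 2.** Validity is what enforces the priorities. For $c\ge2$, our lower bounds make no claim about algorithms that may use an embedding that exceeds a capacity by itself.

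### 5.3 Clusters of Arbitrary Size

With larger clusters and irrevocable admission, the exponent improves from order $1/c^2$ to order $1/c$, and the substrate can be a tree.

**Theorem 2.** *For all positive integers $c$ and $d$, there is a substrate of size $2^{O(cd)}$ that is a tree of depth at most two and has the following property. Every randomized online algorithm with valid embeddings, irrevocable admission and violation at most $c$ has ratio at least $(4/3)^d/c$, even for unit benefits. In terms of $n$, this is $\Omega(n^{\varepsilon/c}/c)$ for an absolute constant $\varepsilon>0$.*

**Proof.** We use the recursion of [7]. The graph $\Gamma_0$ is a single vertex, which is presented once. The graph $\Gamma_{d+1}$ consists of four copies $U_0,U_1,V_0,V_1$ of $\Gamma_d$. Add all edges between $U_0$ and $U_1$, between $U_0$ and $V_0$, and between $U_1$ and $V_1$.

To present $\Gamma_{d+1}$, present $U_0$ and $U_1$, toss a fair coin $\xi\in\{0,1\}$, and present $V_\xi$. All random choices are independent. There are no edges between $U_{1-\xi}$ and $V_\xi$. By induction, the presented vertices of $\Gamma_d$ contain an independent set of size $2^d$.

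Let $Z$ be the set accepted by any online rule, and let $\omega$ denote the clique number. We show by induction that $\mathbb E|Z|\le(3/2)^d\,\mathbb E\,\omega(Z)$. This is clear for $d=0$. In $\Gamma_{d+1}$,
$$\omega(Z\cap U_0)+\omega(Z\cap U_1)\le\omega(Z),\qquad \omega(Z\cap U_\xi)+\omega(Z\cap V_\xi)\le\omega(Z).$$
The coin is independent of $Z\cap(U_0\cup U_1)$, so the first inequality gives $\mathbb E\,\omega(Z\cap U_{1-\xi})\le\frac12\mathbb E\,\omega(Z)$. The clique numbers in the three presented copies thus have expected sum at most $\frac32\mathbb E\,\omega(Z)$. Applying the induction hypothesis to each copy, conditioned on the preceding history, completes the step.

Now let $H$ be a star with one leaf for each clique of size $c+1$ in $\Gamma_d$. Each vertex $x$ of $\Gamma_d$ is a request type. Its terminals are the center, listed twice, and the leaves of all cliques containing $x$. All priorities are equal.

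An independent set is routable, so $\mathrm{OPT}\ge2^d$. Congestion at most $c$ implies $\omega(Z)\le c$, so the expected profit is at most $c(3/2)^d$. There are $4^d$ types and at most $4^{d(c+1)}$ leaves. Lemma 1 yields the required tree. ∎

### 5.4 The Sampled GVOP Algorithm

Let $c\ge2$, let $w$ be the sum of all capacities, and let $\alpha$ be a known upper bound on the benefits. Put
$$\beta=\log_2(1+3w\alpha),\qquad \theta=\frac1{e\beta\,(2n)^{1/(c-1)}}.$$
The algorithm simulates GVOP on the entire sequence. It marks each request accepted by the simulation independently with probability $\theta$. It accepts a marked request, with the embedding chosen by GVOP, if the earlier marked requests load every resource to at most $c-1$ times its capacity.

**Theorem 3.** *For $c\ge2$ and benefits in $[1,\alpha]$, this algorithm is $\big(4e\beta(2n)^{1/(c-1)},\,c\big)$-competitive.*

**Proof.** A valid embedding adds at most the capacity to each resource, so the violation is at most $c$.

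Fix a request accepted by the simulation, and fix a resource. Divide the load of the earlier marked requests by the capacity. The result is a sum of independent variables in $[0,1]$ with mean at most $\theta\beta$. By the Chernoff bound, it exceeds $c-1$ with probability at most $(e\theta\beta)^{c-1}=1/(2n)$.

A union bound over the $n$ resources shows that the request is accepted with probability at least $\theta/2$. The simulation earns at least $\mathrm{OPT}/2$, so the expected profit is at least $\theta\,\mathrm{OPT}/4$. ∎

**Corollary.** *Consider clusters of arbitrary size, valid embeddings, irrevocable admission, and capacities and benefits polynomially bounded in $n$. For constant $c\ge2$, the optimal randomized ratio is $n^{\Theta(1/c)}$. The smallest violation that permits a polylogarithmic ratio is $\Theta(\log n/\log\log n)$.*

**Proof.** Here $\beta=O(\log n)$, so Theorems 2 and 3 give the first statement. For $c=1+\lceil\log n/\log\log n\rceil$, Theorem 3 gives ratio $O(\log^2n)$. Conversely, if $n^{\varepsilon/c}/c$ is at most polylogarithmic, then $c=\Omega(\log n/\log\log n)$. ∎

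## 6 Future Work

For two VMs, the optimal exponent lies between orders $1/c^2$ and $1/c$. Accordingly, the violation needed for a polylogarithmic ratio lies between $\Omega(\sqrt{\log n/\log\log n})$ and $O(\log n/\log\log n)$. Closing this gap is the most direct open problem.

Theorem 1 allows eviction but not migration. Since its sequences are routable in full, unlimited migration would serve every request. It remains open how many migrations per request a polylogarithmic ratio needs.

## 7 Conclusion

When each embedding must be valid, no online virtual cluster embedding algorithm combines a polylogarithmic ratio with constant capacity violation on all substrates. This already fails for two VMs, and neither randomization nor eviction repairs it. For clusters of arbitrary size with irrevocable admission and polynomially bounded capacities and benefits, sampling GVOP attains the optimal exponent up to a constant factor.
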